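# Identification and Minimax Estimation of the Distribution of Time in Range When No Trajectory Is Completely Observed

Claude

*Autonomous unpublished manuscript*

**Summary.** Clinical goals for time in range (TIR) are set patient by patient, but existing methods for incomplete continuous glucose monitoring (CGM) data estimate its mean. The usual route to its distribution, weighting the complete records, is closed when every record has a gap. We show that complete records are unnecessary and determine what must take their place. Suppose that a trajectory enters or leaves the range at most $k$ times, and leave its law otherwise unrestricted. For every observation design, the distribution of TIR is identified if and only if any $k$ time intervals can all be sampled in one subject. For designs without fixed gap endpoints, the minimax risk in the uniform norm has order $(1+nq_k)^{-1/2}$, where $q_k$ is the smallest probability that $k$ given times are all under continuous monitoring. An explicit unbiased estimator attains this order. Its error bound is free of $k$ when all of a subject's crossings are seen with probability above one half, and this threshold is sharp. With $m$ isolated readings at random times, the distribution is identified if and only if $m\ge k$, and the minimax Wasserstein rate is exactly $\{n(\log n)^{\min(k,m-k)}\}^{-1/(2k+1)}$. The estimators allow informative hospital discharge.

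## 1. Introduction

TIR is the fraction of a monitoring period during which glucose lies in a target range. The consensus goals, such as more than 70% of time between 70 and 180 mg/dL and less than 4% below 70 mg/dL, apply to individuals (Battelino et al., 2019). The share of patients who meet a goal, the median TIR and the experience of the worst controlled patients are all features of the distribution of TIR. Its mean determines none of them.

In hospital, glucose records are interrupted by sensor outages and cut short by discharge. Yu, Umpierrez and Peng (2024) handled both by writing mean TIR as the time average of the probability of being in range, and estimating that probability at each time by inverse weighting. Their later work on prediction is built on the same mean (Yu, Umpierrez and Peng, 2026). The approach works because each time point can be treated separately. It does not seem to reach the distribution. The $j$th moment of TIR involves $j$ time points jointly (Robbins, 1944), so the distribution appears to require all time points at once.

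Available theory supports this pessimism. General weighting methods assume that a complete record has positive probability (Tsiatis, 2006). Methods for sparse or fragmented curves estimate means and covariances (Yao, Müller and Wang, 2005; Kraus, 2015), and go further by imposing Gaussian or Markov structure (Kalbfleisch and Lawless, 1985; Delaigle and Hall, 2016; Aue, Hörmann and Ofner, 2026). With $m$ readings at random times, the number in range is a binomial mixture. This identifies only $m$ moments and leaves an error of order $1/m$ however many subjects are enrolled (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). Sharp nonparametric rates are classical for a path with a single transition, which is the interval censoring problem (Groeneboom and Wellner, 1992; Birgé, 1999; Polyanskiy and Wu, 2019). We know of no published counterpart for total occupation time when transitions recur and can go unnoticed.

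In this work we show that the number of time points that must be jointly observable is the number of times the trajectory crosses the boundary of the range. This gives a necessary and sufficient condition for identification under every design. For CGM with gaps, it gives root-$n$ estimation of the whole distribution, even if no record is ever complete. For isolated readings, such as finger-stick tests, we find the exact minimax rate for every number of readings and crossings. The main tool there is an identity that writes the characteristic function of TIR in terms of $k$-point probabilities of being in range.

Several ingredients have antecedents. The first estimator combines Horvitz and Thompson (1952) weights with a factorial moment expansion (Błaszczyszyn, 1995), in the spirit of Goodman's (1949) estimator of the number of classes. A finite analogue of the sufficiency in our identification theorem is that every function on a class of Vapnik–Chervonenkis dimension $k$ is a polynomial of degree $k$ (Smolensky, 1997). Thresholds at one half also occur in inversion in Banach algebras (Nikolski, 1999) and in recovery from independent erasures (Polyanskiy, Suresh and Wu, 2017). The device of treating a product of rotations as a polynomial in the angle is borrowed from composite quantum pulses (Low, Yoder and Chuang, 2016).

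Section 2 introduces the estimators and Section 3 states the theory. Section 4 works out two designs, and Section 5 discusses scope and limitations. All proofs are in the Appendix.

## 2. The Proposed Method

### 2.1 Data and notation

Rescale the monitoring period to $[0,1]$. Let $Y(\cdot)$ be the glucose trajectory, $G$ the target range, and $X(t)=I\{Y(t)\in G\}$. We take $X$ to be right continuous with finitely many jumps, all in $(0,1)$. These jumps are the *crossings*. They form a set $\Xi$ of size $N$. The TIR and its distribution function are
$$W=\int_0^1X(t)\,dt,\qquad F(w)=\Pr(W\le w).$$
No smoothness, stationarity or Markov property is assumed.

Let $S\subset[0,1]$ be the set of times at which glucose would be read if the subject stayed in hospital. It contains $0$ and is a finite union of closed intervals, which may be single points. We call its law the *design* and write $S^\circ$ for its interior. For finite $A\subset(0,1)$, define
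$$q(A)=\Pr(A\subset S^\circ),\qquad q_k=\inf_{|A|=k}q(A).$$

Let $C$ be the end of follow-up, $R=I(C\ge1)$, and $Z(\cdot)$ a recorded covariate process. The observation $O$ consists of $\min(C,1)$ and, up to that time, of $Z$, $S$ and the values of $Y$ on $S$. We have $n$ independent copies of $O$ and assume:

(M1) $S$ is independent of $(Y,Z,C)$.

(M2) $\Pr(R=1\mid Y,Z)=p_C(Z)\ge\nu$ for a constant $\nu>0$.

These are whole-trajectory versions of the missingness and positivity assumptions of Yu et al. (2024). The covariates may summarize glucose history, so discharge may be informative. For any integrable $f=f(Y,Z,S)$, the assumptions give
$$E\{Rf/p_C(Z)\mid Y,Z\}=E(f\mid Y,Z).\tag{1}$$
We treat $p_C$ and the design as known until Theorem 5.

Throughout, $K_0$ denotes a universal constant. The positive constants $K$ and $c$ depend only on $k$ and, where relevant, on the number of readings $m$. Their values may change from line to line.

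### 2.2 Estimation from continuous monitoring with gaps

A crossing in $S^\circ$ is seen exactly. A gap, however, can hide a whole excursion, so we cannot single out the subjects whose crossings were all seen. Inclusion–exclusion makes this unnecessary.

For finite $A\subset(0,1)$, let $W_A$ be the TIR of the path that starts at $X(0)$ and crosses exactly at the times in $A$. Suppressing the dependence on $X(0)$, put
$$H_A(w)=I(W_A\le w),\qquad D_A=\sum_{B\subset A}(-1)^{|A\setminus B|}H_B,\qquad \Gamma_A=\sum_{B\subset A}\frac{D_B}{q(B)}.$$
Möbius inversion gives $I(W\le w)=\sum_{A\subset\Xi}D_A(w)$. The term indexed by $A$ can be computed whenever $A\subset S^\circ$, which happens with probability $q(A)$. Hence, if $q(\Xi)>0$,
$$E\{\Gamma_{\Xi\cap S^\circ}(w)\mid Y,Z\}=I(W\le w).\tag{2}$$
By (1) and (2), an unbiased estimator of $F$ is
$$\widehat F(w)=\frac1n\sum_{i=1}^n\frac{R_i}{p_C(Z_i)}\,\Gamma_{\Xi_i\cap S_i^\circ}(w).\tag{3}$$
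It requires neither a tuning parameter nor a bound on $N$.

### 2.3 Estimation from isolated readings

Now let $S=\{0,T_1,\ldots,T_m\}$, where the $T_l$ are independent and uniform on $(0,1)$. No crossing is ever seen exactly, so a different representation is needed. Write $\Delta_j=\{0<t_1<\cdots<t_j<1\}$. For $t\in\Delta_k$, let
$$V(t)=\sum_{l=1}^k(-1)^lt_l+I(k\text{ is odd}).$$
This is the TIR of the path that starts out of range and crosses at $t_1,\ldots,t_k$.

**Lemma 1.** *For each $k\ge1$ and real $\omega$, there are functions $a_j$ on $\Delta_j$, given explicitly in (A.3), with $a_0=1$, $|a_j|\le K|\omega|^j$ and $a_k(t)=(i\omega)^ke^{i\omega V(t)}$, such that*
$$\exp\Big\{i\omega\int_0^1x(t)\,dt\Big\}=\sum_{j=0}^k\int_{\Delta_j}a_j(t)\,x(t_1)\cdots x(t_j)\,dt\tag{4}$$
*for every binary path $x$ with $x(0)=0$ and at most $k$ crossings.*

For example, when $k=2$ the right side is
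$$1+i\omega\int_0^1 x(t)\,dt-\omega^2\iint_{s<t}e^{i\omega(t-s)}x(s)x(t)\,ds\,dt.$$
Taking expectations in (4) expresses the characteristic function of TIR through at most $k$ time points at once.

Suppose $N\le k\le m$, and apply the lemma to $x(t)=I\{X(t)\ne X(0)\}$. Then $k$ readings suffice for unbiased estimation of (4). We use $r=\min(k,m-k)$ further readings as control variates.

For $\omega\ge\pi$, let $\lambda=1/\log(1+\omega)$. Let $\kappa$ be the function of period one with $\kappa(u)=\lambda/(u+1/\omega)$ on $[0,1)$, so that $\int_0^1\kappa=1$. Extend $a_j$ by zero outside $\Delta_j$. For $J\subset\{1,\ldots,r\}$, put $J'=\{1,\ldots,r\}\setminus J$ and
$$a^J(s)=\int a_k(t)\prod_{l\in J'}\kappa(t_l-s_l)\,dt_l,\qquad\text{with }t_l=s_l\text{ for }l\notin J'.$$
Label the readings in random order and define
$$\begin{aligned}\widehat\varphi(\omega)={}&\sum_{j<k}a_j(T_1,\ldots,T_j)\prod_{l\le j}x(T_l)\\&+\sum_Ja^J(T_1,\ldots,T_k)\prod_{l\in J}\kappa(T_l-T_{k+l})\{x(T_l)-x(T_{k+l})\}\prod_{l\le k,\ l\notin J}x(T_l).\end{aligned}\tag{5}$$
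Let $\widehat\psi(\omega)=\widehat\varphi(\omega)$ if $X(0)=0$, and $\widehat\psi(\omega)=e^{i\omega}\overline{\widehat\varphi(\omega)}$ if $X(0)=1$. We will show that $\widehat\psi(\omega)$ is unbiased for $e^{i\omega W}$ given the trajectory.

To invert, let $\mathcal J_L(u)=1/2+\sum_{l=1}^Lb_l\cos(\pi lu)$ be a Jackson kernel. It is nonnegative, $|b_l|\le1$, and $\int_{-1}^1|u|\mathcal J_L(u)\,du\le K_0/L$ (DeVore and Lorentz, 1993, Chapter 7). Define
$$\Gamma^L(w)=1-X(T_1)-2\sum_{l=1}^Lb_l\frac{\operatorname{Im}\widehat\psi(\pi l)}{\pi l}\cos(\pi lw),\qquad\widetilde F=\frac1n\sum_{i=1}^n\frac{R_i}{p_C(Z_i)}\Gamma_i^L,$$
with
$$L=\lceil1/\varepsilon_n\rceil,\qquad\varepsilon_n=\{n(\log n)^r\}^{-1/(2k+1)}.$$

## 3. Asymptotic Theory and Inference

Fix a design. Let $\mathcal P_k$ be the class of laws that satisfy (M1), (M2) and $N\le k$. The joint law of the crossing times is arbitrary within this class.

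**Theorem 1.** *For every design and every $k\ge1$, the following are equivalent.*

*(i) Any $k$ nonempty open subintervals of $(0,1)$ are, with positive probability, all met by $S$.*

*(ii) The law of the path $X(\cdot)$ is identified in $\mathcal P_k$.*

*(iii) The distribution $F$ is identified in $\mathcal P_k$.*

We measure error by the uniform norm and by the $L^1$ norm on $[0,1]$. Between distribution functions, the latter is the Wasserstein distance. Let $\mathcal R_n^\infty$ and $\mathcal R_n^1$ be the corresponding minimax risks over the subclass of $\mathcal P_k$ with $R\equiv1$ and constant $Z$. Thus our lower bounds hold even without early discharge, while the bounds for $\widehat F$ and $\widetilde F$ allow it.

The following conditions are used only where stated.

(C1) $\Pr(t\in\partial S)=0$ for each $t\in(0,1)$.

(C2) The number of components of $S$ is bounded.

(C3) An estimator $\widehat p_C$ satisfies
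$$\sup_z\Big|n^{1/2}\{\widehat p_C(z)-p_C(z)\}-n^{-1/2}\sum_{i=1}^n\xi(z,O_i)\Big|\to_p0,$$
where $z$ ranges over covariate paths and $\{\xi(z,\cdot)\}$ is a Donsker class of mean zero functions.

Condition (C1) says that gaps do not begin or end at fixed times. Condition (C3) is the one imposed on the discharge model by Yu et al. (2024).

**Theorem 2.** *For every design, under (M1) and (M2),*
$$E\|\widehat F-F\|_\infty\le K_0(\nu n)^{-1/2}\big[E\{9^N/q(\Xi)\}\big]^{1/2}.\tag{6}$$
*For every design satisfying (C1), and all $n,k\ge1$,*
$$\frac{1}{32\sqrt{k(1+nq_k)}}\le\mathcal R_n^\infty\le\frac{K_0\,3^k}{\sqrt{1+nq_k}}.\tag{7}$$

Under (C1), there are therefore only two possibilities. If $q_k>0$, the whole distribution is estimable at the root-$n$ rate. If $q_k=0$, the uniform minimax risk does not tend to zero. The probability of a complete record plays no role. Bound (6) also covers unbounded $N$.

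The exponential factor in (6) disappears when crossings are usually seen, but it cannot be removed in general.

**Theorem 3.** *(a) Under (M1) and (M2), if $q(\Xi)\ge\rho>1/2$ almost surely, then for every design and any number of crossings,*
$$E\|\widehat F-F\|_\infty\le\frac{K_0}{(2\rho-1)\sqrt{\nu n}}.$$

*(b) Let $0<\rho<1/2$. For every sufficiently large integer $M$, there is a design with one gap of length $1/M$ that has the following property. The uniform minimax risk over laws with $N\le2M$ and $q(\Xi)\ge\rho$ is at least $1/(8\sqrt M)$ whenever $n\le\exp\{2(1/2-\rho)^2M\}/8$.*

For isolated readings $q_k=0$, so we turn to the $L^1$ norm.

**Theorem 4.** *Consider the design of Section 2.3. If $m<k$, then $F$ is not identified in $\mathcal P_k$. If $m\ge k$ and $n\ge3$, then $E\|\widetilde F-F\|_1\le K\nu^{-1/2}\varepsilon_n$ throughout $\mathcal P_k$, and*
$$c\,\varepsilon_n\le\mathcal R_n^1\le K\varepsilon_n,\qquad\varepsilon_n=\{n(\log n)^{\min(k,m-k)}\}^{-1/(2k+1)}.$$

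For $k=1$, these are the familiar rates $n^{-1/3}$ for current status data and $(n\log n)^{-1/3}$ for two or more inspections. In general, the first $k$ readings give identification. Each of the next $k$ contributes one logarithm, and further readings affect only the constant.

In practice the weights must be estimated. Let
$$\widehat q(A)=\sum_iR_iI(A\subset S_i^\circ)\Big/\sum_iR_i.$$

**Theorem 5.** *Consider a law in $\mathcal P_k$ and assume (C3).*

*(a) Suppose $q_k>0$ and (C2) holds. If $\widehat F$ is computed with $\widehat p_C$ and $\widehat q$, then $n^{1/2}(\widehat F-F)$ converges weakly in $\ell^\infty[0,1]$ to a mean zero Gaussian process.*

*(b) In the design of Section 2.3 with $m\ge k$, if $\widetilde F$ is computed with $\widehat p_C$, then $\|\widetilde F-F\|_1=O_p(\varepsilon_n)$.*

## 4. Two Illustrations

### 4.1 A gap in every record

Let $S=[0,1]\setminus(U,U+\ell)$, with $U$ uniform on $(0,1-\ell)$. No record is complete. If $A$ cuts $(0,1)$ into pieces of lengths $s_0,\ldots,s_k$, then $q(A)=\sum_j(s_j-\ell)_+/(1-\ell)$. By convexity,
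$$q_k=\frac{\{1-(k+1)\ell\}_+}{1-\ell}.$$
So $F$ is root-$n$ estimable when $(k+1)\ell<1$. When $(k+1)\ell>1$, the gap always covers one of $k$ short intervals centered at the points $j/(k+1)$. By Theorem 1, $F$ is then not identified.

For a week of monitoring with a six-hour gap, root-n estimation is possible with up to 26 crossings, and identification fails from 28 crossings on. With a one-hour gap and at most 40 crossings, $q_k=127/167$. The proof of Theorem 3 then bounds the standard deviation of $\widehat F(w)$ by $1.92/\sqrt{\nu n}$.

### 4.2 Continuous monitoring compared with finger sticks

One reading at a random time is unbiased for $W$. For the mean, isolated readings therefore give the same rate as CGM. For the distribution, they do not.

| Design, with at most $k$ crossings | Mean TIR | Distribution of TIR |
|---|---|---|
| CGM with gaps, $q_k>0$ | $n^{-1/2}$ | $n^{-1/2}$ |
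| $m\ge k$ isolated readings | $n^{-1/2}$ | $\{n(\log n)^{\min(k,m-k)}\}^{-1/(2k+1)}$ |
| $1\le m<k$ isolated readings | $n^{-1/2}$ | not identified |

With 28 readings and only two excursions ($k=4$), the best possible rate is already as slow as $(n\log^4n)^{-1/9}$.

## 5. Remarks

Estimator (3) and its upper bounds use nothing special about $W$. They apply to any real summary of the path $X$, such as the number of hypoglycemic episodes or the length of the longest one. Because (2) holds conditionally, each summand of (3) can also replace $I(W\le w)$ in a regression on baseline covariates.

The results have limits. Assumptions (M1) and (M2) concern whole trajectories and are stronger than their pointwise versions. The estimators use the glucose data only of subjects who remain to the end of the period, and we do not claim efficient constants. The best dependence on $k$ in (7) remains open. The estimator $\widetilde F$ requires a known bound $k$. Our lower bounds use step trajectories, so smoothness assumptions on $Y$ could change the rates. We have not carried out simulations or a data analysis.

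## Appendix: Proofs

### A.1 Three preliminary facts

*A maximal inequality.* For the distribution function $g$ of a finite signed measure, let $|g|_{\rm TV}$ be the total variation of that measure. If $g_1,\ldots,g_n$ are independent copies of a random $g$, then
$$E\Big\|n^{-1}\sum_i(g_i-Eg)\Big\|_\infty\le K_0n^{-1/2}\big(E|g|_{\rm TV}^2\big)^{1/2}.\tag{A.1}$$
Indeed, write $g=g^+-g^-$ by the Jordan decomposition. Each class $\{g^\pm(w)\}_w$ is totally ordered, so it is a VC-subgraph class of index at most two with envelope $|g|_{\rm TV}$. Inequality (A.1) is then the uniform entropy bound for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). These classes are also Donsker when the envelope is bounded.

*The two-point bound.* Suppose two laws have targets at distance $\delta$, and the laws of their samples are within $1/2$ in total variation. By the triangle inequality, the two risks of any estimator sum to at least $\delta/2$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ between the sample laws is sufficient.

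*Parity laws.* For $0<\alpha\le1$, let $P_\pm$ give mass $2^{-d}\{1\pm\alpha(-1)^{|b|}\}$ to $b\in\{0,1\}^d$, where $|b|=\sum_jb_j$. Any $d-1$ coordinates have the same law under $P_+$ and $P_-$. Since $\sum_{j\le l}(-1)^j\binom dj=(-1)^l\binom{d-1}l$,
$$\max_l\big|P_+(|b|\le l)-P_-(|b|\le l)\big|=\alpha2^{1-d}\binom{d-1}{\lfloor(d-1)/2\rfloor}\ge\frac{\alpha}{\sqrt{2d}}.\tag{A.2}$$

In all lower bounds, $R\equiv1$, $Z$ is constant, and $Y$ takes one fixed value in $G$ and one outside $G$.

### A.2 Proof of Theorem 1

*(i) implies (ii).* Take two laws with the same distribution of $O$. By (1), they give the same law to $S$ together with the restriction of $X$ to $S$. Fix $x_0\in\{0,1\}$. Let $\mu$ be the difference of the two path laws, restricted to $\{X(0)=x_0\}$. We regard it as a signed measure on the paths $x(t)=I\{X(t)\ne X(0)\}$. For $1\le j\le k$, put
$$g_j(t)=\int x(t_1)\cdots x(t_j)\,d\mu.$$

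Take any $j$ nondegenerate closed intervals in $(0,1)$. With positive probability $S$ meets them all. On that event, let $\tau_l$ be the first point of $S$ in the $l$th interval. The conditional mean of $I\{X(0)=x_0\}\prod_lx(\tau_l)$ given $S$ is the same under both laws. By (M1), $g_j(\tau_1,\ldots,\tau_j)=0$ almost surely on the event. Thus every box in $(0,1)^j$ contains a zero of $g_j$. The function $g_j$ is continuous from above by dominated convergence, so $g_j\equiv0$.

We now use downward induction. Suppose $\mu$ vanishes on paths with more than $j$ crossings, as it does for $j=k$. For $0<u_1<v_1<\cdots<u_j<v_j<1$, consider
$$\prod_{l=1}^j\{x(v_l)-x(u_l)\}.$$
This is zero for a path with fewer than $j$ crossings. For a path with exactly $j$ crossings $t_1<\cdots<t_j$, it equals $(-1)^{\lfloor j/2\rfloor}\prod_lI(u_l<t_l\le v_l)$. Its $\mu$-integral is a linear combination of values of $g_j$, and so is zero.

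Every open subset of $\Delta_j$ is a countable disjoint union of such boxes. Hence $\mu$ also vanishes on paths with exactly $j$ crossings. Finally, $\mu$ has total mass zero because $X(0)$ is observed, so it vanishes on the constant path too.

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose (i) fails. After shrinking the intervals, we obtain disjoint intervals $[t_j-\eta,t_j+\eta]\subset(0,1)$, with $t_1<\cdots<t_k$, at least one of which is almost surely missed by $S$. For $b\in\{0,1\}^k$, let the path start out of range and make its $j$th crossing at $t_j+(-1)^j\eta b_j$. Then $W=V(t)+\eta|b|$.

Draw $b$ from $P_+$ or $P_-$. If $S$ misses the $j$th interval, the data do not depend on $b_j$. So the two laws of $O$ coincide, while the two distributions of $W$ differ by (A.2). ∎

### A.3 Proof of Theorem 2

Since $|D_A|_{\rm TV}\le2^{|A|}$,
$$|\Gamma_{\Xi\cap S^\circ}|_{\rm TV}\le\sum_{A\subset\Xi}2^{|A|}I(A\subset S^\circ)/q(A).$$
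Minkowski's inequality and $q(A)\ge q(\Xi)$ give
$$\big\{E(|\Gamma_{\Xi\cap S^\circ}|_{\rm TV}^2\mid Y,Z)\big\}^{1/2}\le\sum_{A\subset\Xi}2^{|A|}q(A)^{-1/2}\le3^Nq(\Xi)^{-1/2}.$$
By (1), the weight $R/p_C(Z)$ multiplies the second moment by at most $1/\nu$. Now (2) and (A.1) give (6). In $\mathcal P_k$ we have $q(\Xi)\ge q_k$, and the zero estimator has risk at most one. This proves the upper bound in (7).

For the lower bound, choose $A=\{t_1<\cdots<t_k\}$ with $q(A)\le q_k+1/n$. Let $\mathcal E_\eta$ be the event that $S$ meets every $[t_j-\eta,t_j+\eta]$. As $\eta\downarrow0$, it decreases to $\{A\subset S\}$, because $S$ is closed. By (C1), the limit has probability $q(A)$. Choose $\eta$ so small that the intervals are disjoint, lie in $(0,1)$, and satisfy $\Pr(\mathcal E_\eta)\le q_k+2/n$.

Use the two laws from the end of Section A.2, with $\alpha=(nq_k+2)^{-1/2}/4$. Off $\mathcal E_\eta$, the conditional laws of the data given $S$ agree. On $\mathcal E_\eta$, their divergence is at most $\chi^2(P_+,P_-)\le8\alpha^2$. The divergence between the sample laws is therefore at most $8\alpha^2(nq_k+2)=1/2$. The two-point bound and (A.2) give
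$$\mathcal R_n^\infty\ge\frac{\alpha}{4\sqrt{2k}}\ge\frac1{32\sqrt{k(1+nq_k)}}.\qquad∎$$

### A.4 Proof of Theorem 3

(a) Let $\gamma=1/(2\rho-1)$. We show by induction on $|A|$ that $q(A)\ge\rho$ implies $|\Gamma_A|_{\rm TV}\le\gamma$. This holds for the empty set. Applying (2) to the path with crossing set $A$ gives
$$q(A)\Gamma_A+\sum_{B\subsetneq A}\Pr(A\cap S^\circ=B)\,\Gamma_B=H_A.$$
Every $B\subset A$ has $q(B)\ge\rho$. Therefore
$$|\Gamma_A|_{\rm TV}\le\frac{1+\{1-q(A)\}\gamma}{q(A)}\le\frac{1+(1-\rho)\gamma}{\rho}=\gamma.$$
Now apply (1), (2) and (A.1).

(b) Divide $[0,1]$ into $M$ equal cells. Let the gap be the interior of one cell chosen uniformly at random. For $b\in\{0,1\}^M$, let the path be out of range except on the middle half of each cell with $b_j=1$. Then
$$W=|b|/(2M),\qquad N=2|b|,\qquad q(\Xi)=1-|b|/M.$$
Draw $b$ from $P_\pm$ with $\alpha=1$. One coordinate is always hidden, so the two laws of $O$ coincide.

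Both $P_+$ and $P_-$ have density at most two with respect to fair coin tossing. By Hoeffding's inequality, each gives the event $\{q(\Xi)<\rho\}$ probability at most $\epsilon=2\exp\{-2(1/2-\rho)^2M\}$. Condition each law on the complement of this event. This moves it by at most $\epsilon$ in total variation.

The resulting sample laws are within $2n\epsilon\le1/2$ of each other. By (A.2), their targets are at distance at least $(2M)^{-1/2}-2\epsilon$, which exceeds $1/(2\sqrt M)$ for large $M$. The two-point bound completes the proof. ∎

### A.5 Proof of Lemma 1

Let $e_1,e_2$ be the standard basis of $\mathbb C^2$, and define
$$\Theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad\Pi_0=e_2e_2^\top,\qquad\Pi_1=\Theta\Pi_0\Theta^\top.$$
Let the matrix $\mathbf U(t)$ solve $\mathbf U'(t)=i\omega\Pi_{x(t)}\mathbf U(t)$, starting from the identity. Put $v=e_1$ if $k$ is even and $v=\Theta e_2$ if $k$ is odd. Define
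$$f(\theta)=v^\top\mathbf U(1)e_1.$$
At $\theta=\pi/2$ we have $v=e_1$ and $\Pi_1=e_1e_1^\top$. The system is then diagonal, and $f(\pi/2)=\exp(i\omega\int_0^1x)$. We compute this value from the behavior of $f$ near $\theta=0$.

*Step 1: $f$ is a polynomial of degree $k$.* Let $\Phi(s)=\operatorname{diag}(1,e^{i\omega s})$. A stretch of length $s$ contributes the factor $\Phi(s)$ to $\mathbf U(1)$ if $x=0$ on it, and $\Theta\Phi(s)\Theta^\top$ if $x=1$. So a path with $N$ crossings contributes $2\lceil N/2\rceil$ rotation factors.

If $k$ is even, this number is even and at most $k$. Suppose $k$ is odd. For even $N$, the vector $v$ adds one factor, giving $N+1\le k$. For odd $N$, it cancels the leftmost factor, leaving $N\le k$.

In every case, $f$ is a homogeneous polynomial in $(\sin\theta,\cos\theta)$ whose degree is at most $k$ and has the parity of $k$. Multiplying by a power of $\sin^2\theta+\cos^2\theta$, we can write
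$$f(\theta)=\sum_{l=0}^kf_l\sin^l\theta\cos^{k-l}\theta.$$
Put $y=\tan\theta$, and let $[y^k]$ denote the $k$th Taylor coefficient at zero. Then
$$f(\pi/2)=f_k=[y^k]\,(1+y^2)^{k/2}f(\arctan y).$$

*Step 2: expansion at $y=0$.* We have $\Pi_{x(t)}=\Pi_0+x(t)\mathbf B(y)$, where
$$\mathbf B(y)=\frac1{1+y^2}\begin{pmatrix}y^2&y\\y&-y^2\end{pmatrix}.$$
Iterating the variation of constants formula gives
$$\mathbf U(1)=\sum_{j\ge0}(i\omega)^j\int_{\Delta_j}\Phi(1-t_j)\mathbf B\,\Phi(t_j-t_{j-1})\cdots\mathbf B\,\Phi(t_1)\prod_{l\le j}x(t_l)\,dt,$$
where the term $j=0$ is $\Phi(1)$. The series converges uniformly for complex $|y|\le1/2$. Its $j$th term is $O(y^j)$, so only the terms $j\le k$ contribute to the coefficient of $y^k$. This proves (4) with
$$a_j(t)=(i\omega)^j\,[y^k]\,(1+y^2)^{k/2}\,v^\top\Phi(1-t_j)\mathbf B(y)\Phi(t_j-t_{j-1})\cdots\mathbf B(y)\Phi(t_1)e_1.\tag{A.3}$$
Here $v=(y,1)^\top(1+y^2)^{-1/2}$ when $k$ is odd.

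Direct calculation gives $a_0=1$. Since $\Phi$ is unitary, Cauchy's estimate on $|y|=1/2$ gives $|a_j|\le K|\omega|^j$.

For $j=k$, only the linear term of each $\mathbf B(y)$ contributes, and this term swaps $e_1$ and $e_2$. Starting from $e_1$, the vector therefore gains phase exactly on $(t_1,t_2)$, $(t_3,t_4)$, and so on. It ends as a multiple of the value of $v$ at $y=0$. Hence $a_k(t)=(i\omega)^ke^{i\omega V(t)}$. ∎

### A.6 Proof of Theorem 4

If $m<k$, then $S$ cannot meet $k$ disjoint open intervals, and Theorem 1 applies. Assume from now on that $m\ge k$.

**Upper bound.** Condition on the trajectory. Extend $x$ periodically and put $\bar x(t)=\int_0^1\kappa(t-s)x(s)\,ds$. In the last term of (4), substitute $x=(x-\bar x)+\bar x$ in the first $r$ variables and expand. By Fubini's theorem, that term equals
$$\sum_J\int a^J(s)\prod_{l\in J}(x-\bar x)(s_l)\prod_{l\le k,\ l\notin J}x(s_l)\,ds.$$
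Moreover, $(x-\bar x)(s)=E[\kappa(s-T_{k+l})\{x(s)-x(T_{k+l})\}]$. Thus (5) is unbiased for $\exp(i\omega\int_0^1x)$, and $\widehat\psi(\omega)$ is unbiased for $e^{i\omega W}$.

We need two estimates for its second moment. First, $x$ has at most $k+1$ jumps per period, so $x(t)\ne x(t-u)$ on a set of $t$ of measure at most $(k+1)u$. As $u\kappa(u)\le\lambda$ on $[0,1)$,
$$E\big[\kappa(T_l-T_{k+l})^2\{x(T_l)-x(T_{k+l})\}^2\big]\le(k+1)\int_0^1u\kappa(u)^2\,du\le(k+1)\lambda.\tag{A.4}$$

Second, on any subinterval of $[0,1]$, the function $t\mapsto\kappa(t-s)$ has at most two decreasing pieces and is bounded by $\omega\lambda$. Integration by parts shows that its integral against $e^{\pm i\omega t}$ has modulus at most $4\lambda$.

At least half of the indices in $J'$ have the same parity, and no two of those are adjacent. Once the other variables are fixed, the constraint $t\in\Delta_k$ confines each of these variables to its own interval. Since $V$ is affine with coefficients $\pm1$, their integrals factor, and each is at most $4\lambda$ in modulus. Integrating the remaining variables of $J'$ with $\int_0^1\kappa=1$, and using $\lambda<1$, we get
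$$\|a^J\|_\infty\le K\omega^k\lambda^{|J'|/2}.\tag{A.5}$$

The pairs $(T_l,T_{k+l})$ are independent. By (A.4) and (A.5), each term indexed by $J$ in (5) has second moment at most $K\omega^{2k}\lambda^{|J'|+|J|}=K\omega^{2k}\lambda^r$. The other terms are bounded by $K\omega^{k-1}$. Hence
$$E|\widehat\psi(\omega)|^2\le K\omega^{2k}/\log^r(1+\omega),\qquad\omega\ge\pi.$$

The cosine coefficients of $F$ are $\int_0^1F=1-EW$ and
$$\int_0^1F(w)\cos(\pi lw)\,dw=-\frac{E\sin(\pi lW)}{\pi l},\qquad l\ge1.$$
So $E\widetilde F$ is the convolution of $\mathcal J_L$ with the even periodic extension of $F$. That extension has variation at most two per period, which gives $\|E\widetilde F-F\|_1\le K_0/L$. By Parseval's identity,
$$E\|\Gamma^L\|_2^2\le1+K\sum_{l=1}^L\frac{l^{2k-2}}{\log^r(1+\pi l)}\le\frac{KL^{2k-1}}{\log^rL}\le Kn\varepsilon_n^2.\tag{A.6}$$
Therefore
$$E\|\widetilde F-F\|_1\le K_0/L+\{E\|\Gamma^L\|_2^2/(\nu n)\}^{1/2}\le K\nu^{-1/2}\varepsilon_n.$$

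**Lower bound.** The minimax risk is nonincreasing in $n$, so it suffices to treat large $n$. Put $h=\varepsilon_n$.

*Step 1: the family of laws.* Let the path start out of range and cross once in each window $\mathcal I_j=((j-1)/k,j/k)$, so that $W=V(t)$ for the vector $t$ of crossing times. Let $\chi(t)=\prod_j\chi_j(t_j)$, where $\chi_j$ is a nonzero, nonnegative smooth function with compact support in $\mathcal I_j$. The image of $\chi(t)\,dt$ under $V$ has a smooth density $\varrho$, which exceeds a positive constant on some interval.

Inside that interval, choose at least $c/h$ nonoverlapping intervals $[v_l,v_l+h]$. Fix a nonzero smooth $\Psi$ with compact support in $(0,1)$, and define
$$\Psi_l(v)=\Psi\{(v-v_l)/h\},\qquad\beta_l(t)=h^k\chi(t)\Psi_l\{V(t)\},\qquad g_l=\partial_1\cdots\partial_k\beta_l.$$
The functions $g_l$ have disjoint supports, integrate to zero, and are bounded by $K$. For a small constant $\alpha>0$ and any binary vector $\sigma$, the function
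$$f_\sigma=k^k+\alpha\sum_l\sigma_lg_l$$
is thus a probability density on $\prod_j\mathcal I_j$ that is bounded below by $1/2$. We use it as the density of the crossing times.

*Step 2: separation.* For smooth $\phi$, integration by parts gives
$$\int\phi\{V(t)\}g_l(t)\,dt=\pm h^k\int\phi^{(k)}(v)\varrho(v)\Psi_l(v)\,dv.$$
So switching $\sigma_l$ changes $F$ by $\pm\alpha h^k(\varrho\Psi_l)^{(k-1)}$. This change is supported in $[v_l,v_l+h]$, and its $L^1$ norm is
$$\alpha\{h^2\varrho(v_l)\|\Psi^{(k-1)}\|_1+O(h^3)\}\ge c\alpha h^2.\tag{A.7}$$

*Step 3: information.* The readings cut each window into intervals, and thereby cut $\prod_j\mathcal I_j$ into boxes $Q$. Given the reading times, the data are a function of the box that contains the crossing vector. Hence, if $\sigma$ and $\sigma'$ differ only at $l$, the $\chi^2$ divergence for one subject is at most
$$2\alpha^2\,E\sum_Q\frac1{|Q|}\Big(\int_Qg_l\Big)^2,\tag{A.8}$$
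where $|Q|$ is the volume of $Q$.

Let $Q$ have side lengths $\ell_1,\ldots,\ell_k$. Derivatives of $\beta_l$ of order $s\le k$ are $O(h^{k-s})$. Integrating exactly along the sides longer than $h$, and bounding the integrand along the others, gives $|\int_Qg_l|\le K\prod_j\min(h,\ell_j)$. The term for $Q$ in the sum in (A.8) is therefore at most
$$K\prod_jd_h(\ell_j),\qquad d_h(\ell)=\min(h,\ell)^2/\ell.$$

Also, $\int_Qg_l$ is an alternating sum of $\beta_l$ over the corners of $Q$. It vanishes unless $\beta_l\ne0$ at some corner. Since $\chi$ vanishes near the window edges, such a corner consists of $k$ readings, one from each window. There are at most $m^k$ choices of their indices. For each choice, the probability that $\beta_l\ne0$ there is at most $Kh$, because $V$ must fall in $[v_l,v_l+h]$.

Condition on such a corner $u$, which belongs to $2^k$ boxes. The $j$th side of any of them runs from $u_j$ either to a window edge, at distance at least $c$, or to one of the other $m-k$ readings. So
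$$d_h(\ell_j)\le Kh^2+\sum_TI(T\in\mathcal I_j)\,d_h(|T-u_j|),$$
where the sum is over those $m-k$ readings.

Multiply these bounds over $j$ and expand. A reading lies in only one window, so each nonzero term involves distinct readings, and there are at most $\min(k,m-k)=r$ of them. They are independent, and each contributes at most $2\int_0^1d_h\le Kh^2\log(1/h)$ in expectation. Every other factor is $Kh^2$. It follows that (A.8) is at most
$$K\alpha^2h^{2k+1}\log^r(1/h)\le K\alpha^2/n.$$

*Step 4: conclusion.* Fix $\alpha$ so small that the Kullback–Leibler divergence between neighboring sample laws is at most $1/2$. Following Assouad's argument, apply the two-point bound on each $[v_l,v_l+h]$, average over $\sigma$, and sum over $l$. By (A.7),
$$\mathcal R_n^1\ge(c/h)\,c\alpha h^2/4\ge c\,\varepsilon_n.\qquad∎$$

### A.7 Proof of Theorem 5

(a) Let $P_n$ be the empirical measure and $P$ the law of $O$. Put $g_w(O)=R\,\Gamma_{\Xi\cap S^\circ}(w)/p_C(Z)$, computed with the true weights. In this part, constants may also depend on $\nu$ and $q_k$.

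The maps $w\mapsto g_w$ and $t\mapsto I(t\in S^\circ)$ have uniformly bounded variation, the latter by (C2). The corresponding classes are Donsker by Section A.1. Products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner, 1996, Example 2.10.8). So, by (M1), uniformly over $|A|\le k$,
$$n^{1/2}\{\widehat q(A)-q(A)\}=n^{1/2}P_n\big[R\{I(A\subset S^\circ)-q(A)\}\big]/E(R)+o_p(1).$$
Let $\zeta_n=n^{1/2}(\widehat p_C-p_C,\widehat q-q)$. With (C3), it follows that $\zeta_n$ and $n^{1/2}(P_n-P)g_w$ converge jointly to a tight mean zero Gaussian limit.

Since $p_C\ge\nu$ and $q(A)\ge q_k$, a Taylor expansion gives, uniformly in $w$,
$$n^{1/2}\{\widehat F(w)-F(w)\}=n^{1/2}(P_n-P)g_w+P_n\dot g_w[\zeta_n]+O_p(n^{-1/2}),$$
where, for $\zeta=(\zeta^p,\zeta^q)$,
$$\dot g_w[\zeta]=-\frac R{p_C(Z)}\sum_{A\subset\Xi\cap S^\circ}\frac{D_A(w)}{q(A)}\Big\{\frac{\zeta^p(Z)}{p_C(Z)}+\frac{\zeta^q(A)}{q(A)}\Big\}.$$
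This is linear in $\zeta$, and its total variation in $w$ is at most a constant times $\|\zeta\|_\infty$.

By (A.1), $\sup_w|(P_n-P)\dot g_w[\zeta]|\to_p0$ for each fixed bounded measurable $\zeta$. By asymptotic tightness, for any $\epsilon>0$ there is a finite set of such $\zeta$ that comes within $\epsilon$ of $\zeta_n$ with limiting probability at least $1-\epsilon$. Hence $P_n\dot g_w[\zeta_n]$ may be replaced by $P\dot g_w[\zeta_n]$. The latter is a continuous linear function of $\zeta_n$, and the continuous mapping theorem gives the result.

(b) Replacing $p_C$ by $\widehat p_C$ changes $\widetilde F$ in $L^1$ by at most
$$\|1/\widehat p_C-1/p_C\|_\infty\;n^{-1}\sum_iR_i\|\Gamma_i^L\|_1.$$
The first factor is $O_p(n^{-1/2})$ by (C3) and (M2). The second is $O_p(n^{1/2}\varepsilon_n)$ by (A.6). Theorem 4 completes the proof. ∎
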